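# Near-Optimal Control of False Discovery Exceedance under Arbitrary Spatial Dependence

Claude

*Autonomous unpublished manuscript*

## Summary

Oracle procedures for spatial multiple testing rank locations by their posterior null probabilities. We show that this ranking can be far from optimal for the false discovery exceedance (FDX), even in a stationary Gaussian model, and we construct a replacement. Under any posterior, every region of area at least a fixed $c_0$ is matched to accuracy $\delta$ by a region built from $O(\delta^{-2})$ *selected* posterior draws. Given independent draws, this yields finite-sample FDX control for a known model or for any finite family of models. The power nearly equals that of the best procedure whose error constraints are tightened by $O(\delta)$. The cost is linear in the number of pixels, with a factor $\exp\{O(\delta^{-2}\log\delta^{-1})\}$. Under the randomized exponential time hypothesis, the exponent 2 cannot be lowered, even for Gaussian posteriors. Finally, among Lipschitz penalties on the false discovery proportion, ranking is always optimal only for linear penalties. Unless NP ⊆ BPP, time polynomial in the number of pixels and in $1/\delta$ is attainable only for convex ones.

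**Keywords:** Complete class; computational complexity; false discovery exceedance; least favorable prior; posterior sampling; spatial dependence

## 1. Introduction

Suppose that a field

$$X(s)=\mu(s)+\varepsilon(s),\qquad s\in S, \tag{1.1}$$

is recorded at finitely many sites, and that we must report a region on which the signal $\mu$ lies outside a null set $A$. Uncertainty about $\mu$ is often shared over large areas, especially areas with few sites. The false discovery proportion (FDP) of a region can then be far from its mean, the false discovery rate (FDR; Benjamini and Hochberg, 1995). This is the reason for controlling the FDX, the probability that the FDP exceeds a tolerance $\tau$ (Pacifico et al., 2004; Lehmann and Romano, 2005).

Sun et al. (2015) developed a decision theory for this setting. They proved an optimality theorem for the marginal FDR, in which locations are ranked by posterior null probability. Their Remark 2 carries the same ranking over to the FDX, and their summary describes the resulting oracle as optimal. No proof is given for that case. The difficulty is that the exceedance probability depends on the joint law of all the hypotheses and is not convex in the decisions. Three questions therefore remain under strong dependence. What form does a most powerful FDX procedure take? Can it be computed? Can it be made valid when the model parameters are unknown?

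Later work answers related questions. Heller and Rosset (2021) found optimal FDR rules under dependence. Basu et al. (2024) established the optimality of ranking for the FDX in the independent two-group model. Rosset et al. (2022) obtained optimal frequentist procedures for a few hypotheses by infinite linear programming, and Dubey and Huo (2026) extended the family-wise error computation to moderate numbers of hypotheses. For random fields with $\tau=0$, Bolin and Lindgren (2015) search parametric families of regions. We know of no earlier FDX procedure, short of exhaustive search, with a near-optimality guarantee under arbitrary dependence.

This article answers the three questions up to an accuracy parameter $\delta$.

* Ranking can lose almost all the attainable power in a stationary Gaussian model with exponential covariance (Theorem 1).
* For every posterior, a list of regions built from selected posterior draws nearly dominates each region of area at least $c_0$. Its length depends only on $\delta$ and $c_0$ (Theorem 2).
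* Searching the list gives finite-sample error control and nearly the power of any competitor held to slightly tighter constraints. This holds for a known model (Theorem 3) and for a finite family of models (Theorem 4). No mixing, smoothness or consistent parameter estimation is needed.
* Under a standard complexity assumption, the exponent of $1/\delta$ in the logarithm of the running time is the best possible (Theorem 5).
* Lipschitz error measures fall into three classes: linear ones are solved by ranking, convex ones by convex programming, and all others are NP-hard to solve to high accuracy (Theorem 6).

Several ideas come from elsewhere. The potential argument for Theorem 2 is that of boosting and hard-core sets (Impagliazzo, 1995; Trevisan et al., 2009). The closest analogue of our upper and lower bounds is due to Diakonikolas et al. (2019), who obtain the exponent 2 for learning large-margin halfspaces. Theorem 4 computes a least favorable prior, as do Elliott et al. (2015) for a single test. Convex substitutes for probability constraints, and the hardness of such constraints for general scenario lists, are known in optimization (Nemirovski and Shapiro, 2006; Luedtke et al., 2010). Our lower bound needs a different reduction, because the scenarios must be the excursion sets of a Gaussian field.

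The results are theoretical. We assume independent posterior draws, and our worst-case constants are too large for the full search to be used directly.

Section 2 defines the error measures. Section 3 gives the decision theory, Section 4 the procedures, and Section 5 the computational limits. Proofs are in Section 6.

## 2. False Discovery Measures and Computational Model

### 2.1. Error and power

Let $\nu$ be a non-atomic probability measure on $S$, such as normalized area, and write $\langle f\rangle=\int f\,d\nu$. The *null map* $Z(s)=I\{\mu(s)\in A\}$ is assumed jointly measurable. With $\boldsymbol X$ denoting the data, put

$$T(s)=P\{Z(s)=1\mid \boldsymbol X\},\qquad w(s)=1-T(s).$$

A region $R$ has FDP and *gain*

$$F(R,Z)=\langle 1_RZ\rangle/\nu(R),\qquad W(R)=\langle 1_Rw\rangle,$$

with $0/0=0$. The missed discovery rate of a procedure is $\mathrm{MDR}=E\langle w\rangle-EW(R)$. Its *power* is $EW(R)/E\langle w\rangle$.

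Let $\psi:[0,1]\to[0,1]$ be nondecreasing with $\psi(0)=0$. Define the loss and its tightened version by

$$\ell(R,Z)=\psi\{F(R,Z)\},\qquad \ell_\delta(R,Z)=\psi[\min\{1,F(R,Z)+\delta\}]\,I\{\nu(R)>0\}.$$

The choice $\psi(u)=u$ gives the FDR. The choice $\psi(u)=I(u>\tau)$ gives the FDX, and $\ell_\delta$ then corresponds to tolerance $\tau-\delta$. Note that $F>\tau$ exactly when the *excess* $\langle 1_R(Z-\tau)\rangle$ is positive.

A procedure is *valid* at level $\alpha$ if $E\ell\le\alpha$. A region is *$\alpha$-safe* for the observed data if $E\{\ell(R,Z)\mid\boldsymbol X\}\le\alpha$. Selecting only safe regions ensures validity. The FDX oracle of Sun et al. (2015) is defined by validity, whereas their Procedure 2 aims at safety. We treat both requirements.

A *ranking region* satisfies $\{T<t\}\subseteq R\subseteq\{T\le t\}$ for some $t$. A *ranking rule* always selects such a region. Its cutoff may be randomized and may depend on the data.

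### 2.2. Computation

An algorithm is given $T$ and can draw independent null maps from the posterior. A *pass* is one pointwise operation on maps or one integral over $S$.

In the *pixel model*, $Z$ is constant on each of $m$ pixels, and a region may contain any fraction of a pixel. A pass then takes time linear in $m$. The posterior is *Gaussian* if the pixel values of $\mu$ are jointly normal given the data. By *dust* we mean a set made of many equal pixels with independent states.

## 3. Decision Theory under Strong Dependence

### 3.1. The failure of ranking

Take $\tau=\alpha=0.1$ and use unnormalized areas. Suppose three pixels of area 1 are independently null with posterior probability 0.04. The rest of the domain is very fine dust of area 10 and null probability 0.05.

A ranking region that reaches the dust contains all three pixels. One null pixel then pushes the FDP above 0.1, and this has probability above 0.11. The same calculation shows that a safe ranking region gives one of the pixels a share of at most 0.1. Its area is thus at most $2/0.9$ and its gain is below 2.14. In contrast, two pixels together with all the dust have exceedance probability about 0.078 and gain 11.42.

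The loss can be made arbitrarily large, on average over the data, with the covariance family used by Sun et al. (2015).

**Theorem 1.** Let $\tau\in(0,1)$, $\alpha\in(0,1/2)$ and $\zeta>0$. There is a model (1.1) on a finite union of planar discs, with a stationary Gaussian signal of exponential covariance, independent standard normal noise and $A=(-\infty,0]$, for which the following hold for the FDX.

(a) Some rule that selects only $\alpha$-safe regions has power at least $1-\zeta$.

(b) Every valid ranking rule has power at most $2\alpha+\zeta$.

(c) Every ranking rule that selects only $\alpha$-safe regions has power at most $\zeta$.

**Remark 1.** Linear programming shows what should replace $T$. In the pixel model, take a safe region of largest gain, and let $\mathcal E$ be the set of maps on which its FDP is at most $\tau$. The region maximizes $W$ subject to $\langle 1_R(Z-\tau)\rangle\le0$ for all $Z\in\mathcal E$. By complementary slackness, it contains the pixels where $1-T>\lambda(T^*-\tau)$ and omits those where the inequality is reversed. Here $\lambda\ge0$, and $T^*$ is an average of maps on which the FDP *equals* $\tau$. So the relevant statistic averages over borderline maps, which are not known in advance.

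### 3.2. A nearly complete class

A few selected draws can stand in for the borderline maps. Fix $\delta,c_0\in(0,1/2]$ and set

$$\eta=\delta/16,\qquad q=\lceil\eta^{-2}\log(1/c_0)\rceil,\qquad B=\lceil4q/\delta\rceil,\qquad h=c_0\delta^4/1024 .$$

Given a law $Q$ for the null map, draw $Z_1,\dots,Z_B$ independently from $Q$. For integers $|k_0|\le q$ and $0\le k_1\le q$, and for $J\subseteq\{1,\dots,B\}$ with $|J|\le q$, define

$$x(s)=\min\Big[1,\;c_0\exp\Big\{\eta\Big(k_0+k_1w(s)-\sum_{b\in J}Z_b(s)\Big)\Big\}\Big]. \tag{3.1}$$

Divide $S$ into $O(1/h)$ cells of measure at most $h$. Let $U(s)$ be constant on cells, with independent uniform values on $[0,1]$. The list $\mathcal L$ consists of the empty region and all the regions $\{s:x(s)>U(s)\}$. Since $\sum_{j\le q}\binom Bj\le(eB/q)^q$, its length satisfies

$$L\le 1+(2q+1)(q+1)(14/\delta)^q=(1/c_0)^{O(\delta^{-2}\log\delta^{-1})}. \tag{3.2}$$

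**Theorem 2.** (a) Let $Q$ be any law, let $w:S\to[0,1]$ be measurable, and let $R$ be any region with $\nu(R)\ge c_0$. With probability at least $1-\delta$, the list contains a region $R'$ such that

$$W(R')\ge W(R)-\delta\,\nu(R),\qquad Q\{F(R',Z)>F(R,Z)+\delta\}\le\delta. \tag{3.3}$$

(b) There is an absolute constant $c>0$ with the following property. For every sufficiently small $\delta$ there is a Gaussian posterior for which any random list satisfying (a) for each region of area $1/2$ has expected length at least $\exp(c\delta^{-2})$.

The list does not involve $\psi$, $\tau$ or $\alpha$. For every $\psi$, (3.3) implies

$$E_Q\,\ell(R',Z)\le E_Q\,\ell_\delta(R,Z)+\delta. \tag{3.4}$$

Non-atomicity is used only to form the cells. Theorem 2(a) and the results of Section 4 therefore also hold for indivisible sites or clusters whose normalized weights are at most $h$.

**Remark 2.** A shorter list suffices when the posterior has few dominant components. In the pixel model, suppose that the $(k+1)$th eigenvalue of the covariance operator of $Z$ on $L^2(\nu)$ is at most $\delta^3c_0^2/64$. Let $\Pi$ project onto the span of $1$, $T$ and the first $k$ eigenfunctions. If $\|\Pi(1_{R'}-1_R)\|_2\le\delta c_0/8$, the two regions differ in area and gain by at most $\delta c_0/8$. By Chebyshev's inequality, their false areas differ by at most $\delta c_0/4$ with probability at least $1-\delta$. This gives (3.3). A net of the projected regions is thus a list of length at most $\{C/(\delta c_0)\}^{k+2}$, for an absolute constant $C$.

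## 4. Testing Procedures and Computational Algorithms

Throughout this section $\delta<\alpha/4$.

### 4.1. A known model

**Procedure 1** (known model). Form $\mathcal L$ with $Q$ equal to the posterior. Take $B'=\lceil\log(2L/\delta)/(2\delta^2)\rceil$ further draws, and let $\hat e(R)$ be the average of $\ell(R,Z)$ over them. Among the members of $\mathcal L$ with $\hat e(R)\le\alpha-2\delta$, select one of largest gain, $\hat R$.

**Theorem 3.** For every model and every value of the data:

(a) $\hat R$ is $(\alpha-\delta)$-safe with probability at least $1-\delta$. Including the Monte Carlo randomness, $E\{\ell(\hat R,Z)\mid\boldsymbol X\}\le\alpha$.

(b) Suppose $\nu(R)\ge c_0$ and $E\{\ell_\delta(R,Z)\mid\boldsymbol X\}\le\alpha-4\delta$. With probability at least $1-2\delta$, the region $\hat R$ is $\alpha$-safe and $W(\hat R)\ge W(R)-\delta\nu(R)$.

(c) The procedure uses $O(\delta^{-4}\log\delta^{-1}\log c_0^{-1})$ draws and $(1/c_0)^{O(\delta^{-2}\log\delta^{-1})}$ passes.

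For fixed $\delta$ and $c_0$, the number of draws does not depend on $m$, and the time is linear in $m$. For fixed $\delta$, the time remains polynomial in $m$ when $c_0=1/m$.

**Remark 3.** Tightening the tolerance costs little when some discoveries are clear. In the pixel model, suppose a region $R_0$ of area $a_0$ has FDP at most $\tau/2$ with posterior probability at least $1-\delta$. Put $\lambda=2\delta/(a_0\tau)$ and assume $\lambda\le1$. If $R$ is $\alpha$-safe at tolerance $\tau$, then the region with pixel fractions $(1-\lambda)1_R+\lambda1_{R_0}$ is $(\alpha+\delta)$-safe at tolerance $\tau-\delta$. Its gain is at least $W(R)-\lambda$.

### 4.2. Unknown parameters

Averaging over a prior on the parameters controls only the average error. On a fixed domain the parameters need not be consistently estimable, so we impose the constraint for each parameter value.

Let $P_1,\dots,P_N$ be models for $(Z,\boldsymbol X)$, with data densities $p_j$. We assume that we can simulate from each model, evaluate $p_j$ and sample each posterior. Power is measured under a chosen mixture $P_0$ of the models. This mixture has data density $p_0$ and defines $w$.

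For a positive probability vector $\lambda=(\lambda_0,\dots,\lambda_N)$, put

$$\bar p=\sum_{j\ge1}\lambda_jp_j,\qquad Q=\sum_{j\ge1}\frac{\lambda_jp_j(\boldsymbol X)}{\bar p(\boldsymbol X)}\,P_j(\cdot\mid\boldsymbol X).$$

The rule $R_\lambda$ forms $\mathcal L$ and $\hat e$ from this $Q$, as in Procedure 1. It selects a member of $\mathcal L$ maximizing

$$p_0(\boldsymbol X)W(R)-\alpha^{-1}\bar p(\boldsymbol X)\,\hat e(R). \tag{4.1}$$

**Procedure 2** (unknown parameters). Put $t_0=\lceil\log\{(N+1)/\delta\}/(2\delta^2)\rceil$ and $\kappa=\{8\log(N+1)/t_0\}^{1/2}$.

1. For $t=1,\dots,t_0$, take $\lambda^t_j\propto\exp(\kappa\sum_{u<t}g^u_j)$ and set $g_0^t=0$. For each $j\ge1$, simulate a fresh pair $(Z,\boldsymbol X)$ from $P_j$ and set $g^t_j=\ell\{R_{\lambda^t}(\boldsymbol X),Z\}-\alpha$.
2. Put $v=\max_{0\le j\le N}t_0^{-1}\sum_tg_j^t$ and $\pi=(\alpha-\delta)/(\alpha+v+\delta)$.
3. With probability $\pi$, apply $R_{\lambda^t}$ to the actual data, with $t$ chosen uniformly. Otherwise reject nothing.

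**Theorem 4.** Procedure 2 satisfies $E_j\ell\le\alpha$ for every $j=1,\dots,N$, where the expectation includes its internal randomness. Let $\mathrm{MDR}^*$ be the infimum of the MDR under $P_0$ over all procedures, randomized or not, with $E_j\ell_\delta\le\alpha$ for every $j$. Then the MDR of Procedure 2 under $P_0$ is at most

$$\mathrm{MDR}^*+c_0+11\delta/\alpha .$$

The procedure performs at most $Nt_0+1$ list searches.

Any further model within total variation distance $\delta$ of some $P_j$ has error at most $\alpha+\delta$. A continuous family with a finite net in that distance can therefore be handled in the same way.

## 5. Computational Limits

We now work in the pixel model with $c_0$ fixed. Let $V_\delta$ be the supremum of the gains of the competitors in Theorem 3(b), or zero if there are none. Call an algorithm *$\delta$-optimal* if, with probability at least $2/3$, it returns an $\alpha$-safe region of gain at least $V_\delta-2\delta$. Procedure 1 is $\delta$-optimal when $\delta\le1/6$.

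### 5.1. The exponent for the FDX

The randomized exponential time hypothesis (ETH) states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$.

**Theorem 5.** Assume the randomized ETH, and fix rational $\tau\in(0,1)$ and $\alpha\in(0,1/2)$. There is $c_1>0$ such that, for every $b<2$, no algorithm running in time $\mathrm{poly}(m)\exp\{O(\delta^{-b})\}$ does either of the following for all small $\delta$ and all Gaussian posteriors.

(a) Achieve $\delta$-optimality for the FDX, for a fixed $c_0\le c_1$.

(b) For a known model, produce a valid FDX procedure whose MDR is at most $\mathrm{MDR}^*+c_1$.

The exponent 2 in Theorems 3 and 4 is therefore sharp. Part (b) also shows that the tolerance has to be tightened. Without tightening, even a small constant error in the MDR cannot be guaranteed in polynomial time.

### 5.2. Classification of error measures

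**Theorem 6.** Let $\psi$ be Lipschitz and computable in polynomial time, and let $\alpha$ be part of the input.

(a) If $\psi$ is linear, every safe region is equalled or exceeded in gain by a safe ranking region. Otherwise there are posteriors and levels for which the best safe ranking region has an arbitrarily small fraction of the best safe gain.

(b) If $\psi$ is convex, there is a $\delta$-optimal algorithm running in time $\mathrm{poly}(m,1/\delta)$.

(c) If $\psi$ is not convex, there is no such algorithm unless NP ⊆ BPP.

## 6. Proofs

### 6.1. Proof of Theorem 1

Fix a small $\zeta'<\min(\alpha,1/2-\alpha)$. By the Berry–Esseen theorem, all large $K$ have the following property. If $Z_1,\dots,Z_K$ are independent Bernoulli variables with means within $1/K$ of $\tau$, and $y\in[0,1]^K$ has at least $K/3$ coordinates equal to 1, then

$$P\Big\{\sum_jy_j(Z_j-\tau)>2\Big\}\ge\tfrac12-\zeta'/3. \tag{6.1}$$

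Take such a $K$ with $P\{\mathrm{Bin}(K,1/2)\ge K/3\}>1-\zeta'/2$. Choose $0<\omega<\min(\tau,\zeta'/K)$ and put $p=\tau-\omega$.

The signal has covariance $\sigma^2\exp(-\|s-s'\|)$ and mean $\sigma z$, where $\Phi(-z)=p$. The domain has $K$ discs of measure $\omega$, each with a site at its center. It also has $M$ equal discs without sites, whose union $D$ has the remaining measure. Take $M>12/(\omega^2\zeta')$.

Let the radii shrink in proportion and the distances between discs tend to infinity. The law of the data converges in total variation. With posterior probability tending to one, $Z$ is constant on each disc, and these constants become independent. Also, $T$ converges uniformly to $p$ on $D$. On the $j$th observed disc it converges uniformly to

$$T_j=\Phi\{-(z+rY_j)/(1-r^2)^{1/2}\},\qquad r^2=\sigma^2/(1+\sigma^2),$$

where the standardized observations $Y_j$ are independent standard normal variables in the limit. All these posterior limits are uniform over compact sets of data.

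As $\sigma\to0$, we have $T_j\to p$ in probability and $P(T_j<p)\to1/2$. So we can fix $\sigma$ and a compact set $\mathcal G$ of data, of limiting probability above $1-\zeta'$, on which every $|T_j-p|<\omega$ and at least $K/3$ of the $T_j$ are below $p$. In particular $|T_j-\tau|<1/K$ on $\mathcal G$.

Consider the limiting posterior for data in $\mathcal G$. For each $D'\subseteq D$, Chebyshev's inequality gives $|\langle1_{D'}(Z-p)\rangle|\le\omega/2$ with probability at least $1-\zeta'/3$. On that event the excess of $D'$ is at least $-3\omega/2$. For $D'=D$ it is at most $-\omega(1-K\omega)+\omega/2<0$.

A ranking region that meets $D$ contains every observed disc with $T_j<p$. By (6.1), its excess is positive with probability at least $1/2-2\zeta'/3$.

Now fix a configuration close enough to the limit. Then $P(\mathcal G)>1-\zeta'$, and for data in $\mathcal G$:

* $D$ is $\zeta'$-safe, and $w\le1-p+\zeta'$ on $D$;
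* every ranking region that meets $D$ has posterior exceedance probability at least $1/2-\zeta'$.

The rule that rejects $D$ on $\mathcal G$, and nothing otherwise, has MDR at most $2\zeta'$. Any ranking rule satisfies

$$EW(R)\le2\zeta'+(1-p+\zeta')\,P(\mathcal G,\ R\cap D\ne\emptyset).$$

The last probability is at most $\alpha/(1/2-\zeta')$ for a valid rule. It is zero for a rule that selects only safe regions. Since $E\langle w\rangle=1-p\ge1-\tau$, all three claims follow when $\zeta'$ is small. ∎

### 6.2. Proof of Theorem 2

(a) Write $a=\nu(R)$ and $\gamma=2\eta=\delta/8$. We describe an iteration that knows $R$ and visits only functions of the form (3.1).

*Step 1: the number of updates is bounded.* Let $\varphi(u)=e^u$ for $u\le0$ and $\varphi(u)=1+u$ for $u>0$. Then $\varphi'(u)=\min(1,e^u)$. Because $\log\varphi'$ is nondecreasing and 1-Lipschitz,

$$\varphi(u+t)-\varphi(u)\le\varphi'(u)(e^t-1)\le\varphi'(u)(t+t^2),\qquad |t|\le1. \tag{6.2}$$

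For a bounded function $u$ on $S$, put

$$x=\varphi'(u),\qquad M=\max(a,\langle x\rangle),\qquad H(u)=\langle\varphi(u)-1_Ru\rangle .$$

Since $\varphi\ge0$ and $\varphi(u)-u\ge1$, we always have $H\ge a$. Start from $u=\log c_0$, where $H\le a+a\log(1/c_0)$.

Call a function $g$ with $|g|\le1$ *violated* if $\langle g(1_R-x)\rangle>\gamma M$. The corresponding update replaces $u$ by $u+\eta g$. By (6.2), it changes $H$ by at most

$$\eta\langle g(x-1_R)\rangle+\eta^2\langle x\rangle\le-\eta^2M\le-\eta^2a .$$

Hence any sequence of updates has length at most $q$.

*Step 2: some iterate is good.* For $b=1,\dots,B$, first update with $g\in\{1,-1,w\}$ until none of these is violated, and call the result $x_b$. Then, if $-Z_b$ is violated, update once with $g=-Z_b$. Each $x_b$ has the form (3.1) and depends only on $Z_1,\dots,Z_{b-1}$.

Call $x_b$ *good* if $Q(-Z\text{ is violated at }x_b)\le\delta/2$. Until a good iterate appears, each draw causes an update with conditional probability above $\delta/2$. There are at most $q$ updates, and $B\delta/2\ge2q$. By the Chernoff bound, the probability that no iterate is good is at most

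$$P\{\mathrm{Bin}(B,\delta/2)\le q\}\le e^{-q/4}\le\delta/2 .$$

Let $x$ be the first good iterate. Since $-1$ is not violated, $M\le a/(1-\gamma)$.

*Step 3: rounding.* Put $R'=\{x>U\}$. For fixed $g$ with $|g|\le1$, the variable $\langle g1_{R'}\rangle$ is a sum of independent cell contributions. It has mean $\langle gx\rangle$ and variance at most $h\langle x\rangle$. It therefore deviates from its mean by more than $\gamma M$ with probability at most $h/(\gamma^2c_0)=\delta^2/16$.

Apply this to $g=1$, to $g=w$, and to $g=Z$ for each map $Z$. By Fubini's theorem and Markov's inequality, the maps with such a deviation have $Q$-measure at most $\delta/2$, except with probability $\delta/8$. The total failure probability in this step is at most $\delta^2/8+\delta/8\le\delta/2$.

Put $\Delta=2\gamma a/(1-\gamma)$. With probability at least $1-\delta$ we now have

$$|\nu(R')-a|\le \Delta,\qquad W(R')\ge W(R)-\Delta,\qquad Q\{\langle1_{R'}Z\rangle>\langle1_RZ\rangle+\Delta\}\le\delta .$$

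Outside the last event, $\langle1_{R'}Z\rangle\le\nu(R')F(R,Z)+2\Delta$. Thus

$$F(R',Z)-F(R,Z)\le\frac{2\Delta}{a-\Delta}=\frac{4\gamma}{1-3\gamma}\le\delta .$$

Since $\Delta\le\delta a$, (3.3) follows.

(b) Take $K=\lfloor\delta^{-2}/100\rfloor$ pairs of equal pixels. The signal on pair $i$ is $(Y_i,-Y_i)$, with independent standard normal $Y_i$, and $A=(-\infty,0]$. Every region of positive area has FDP

$$\tfrac12+(2K)^{-1}\sum_iy_i\,\mathrm{sign}(Y_i)$$

for some $y\in\mathbb R^K$. The regions containing one pixel from each pair give all $y\in\{-1,1\}^K$.

By symmetry and the Paley–Zygmund inequality, a nonzero weighted sum of independent signs exceeds half its standard deviation with probability at least $3/32$. For $\delta<3/32$, (3.3) therefore forces $R'$ to have positive area and $\|y'-y\|<4K\delta\le0.4K^{1/2}$.

The Gilbert–Varshamov bound gives at least $e^{K/8}$ sign vectors at mutual Euclidean distance at least $K^{1/2}$. One region can match at most one of them. The expected length of the list is thus at least $(1-\delta)e^{K/8}$. ∎

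### 6.3. Proof of Theorem 3

By Hoeffding's inequality, with probability at least $1-\delta$,

$$\max_{R\in\mathcal L}|\hat e(R)-E_Q\ell(R,Z)|\le\delta. \tag{6.3}$$

On this event $\hat R$ is $(\alpha-\delta)$-safe. Since $\ell\le1$, part (a) follows.

For (b), Theorem 2 and (3.4) give, with probability at least $1-\delta$, a member $R'$ with the required gain and with posterior error at most $\alpha-3\delta$. Under (6.3), $\hat e(R')\le\alpha-2\delta$, so $W(\hat R)\ge W(R')$.

For (c), there are $B+B'$ draws, and each member of the list needs $O(q+B')$ passes. Now use (3.2). ∎

### 6.4. Proof of Theorem 4

Write $G(\lambda)=E_0W(R_\lambda)$ and $e_j(\lambda)=E_j\ell(R_\lambda,Z)$. Fix a competing procedure with $E_j\ell_\delta\le\alpha$ for all $j$, and let $G^*$ be its expected gain. We first show that, for every $\lambda$,

$$G(\lambda)-\alpha^{-1}\sum_{j\ge1}\lambda_j\{e_j(\lambda)-\alpha\}\ge G^*-c_0-8\delta/\alpha. \tag{6.4}$$

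Condition on the data and on the competitor's region $R$. If $\nu(R)<c_0$, compare the selected region with the empty one. Otherwise compare it with the region $R'$ of Theorem 2. By (3.4), (4.1) and (6.3), with probability at least $1-2\delta$,

$$p_0W(R_\lambda)-\frac{\bar p}{\alpha}E_Q\ell(R_\lambda,Z)\ge p_0\{W(R)-c_0-\delta\}-\frac{\bar p}{\alpha}\{E_Q\ell_\delta(R,Z)+3\delta\}.$$

On the remaining event the inequality fails by at most $p_0+\bar p/\alpha$. Average over all randomization and integrate over the data, using $\int p_0=1$ and $\int\bar p\le1$. The total loss is at most $c_0+3\delta+5\delta/\alpha$, which proves (6.4).

*Validity.* Given the earlier rounds, $g_j^t$ has mean $e_j(\lambda^t)-\alpha$ and lies in an interval of length one. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,

$$t_0^{-1}\sum_te_j(\lambda^t)\le\alpha+v+\delta\qquad\text{for all }j\ge1 .$$

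On this event the final rule has error at most $\pi(\alpha+v+\delta)=\alpha-\delta$ under each model. Its overall error is therefore at most $\alpha$.

*Power.* For payoffs in an interval of length one, exponential weights on $N+1$ experts with our choice of $\kappa$ have regret at most $\{t_0\log(N+1)/2\}^{1/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hence

$$v\le t_0^{-1}\sum_t\sum_j\lambda^t_jg^t_j+\delta .$$

Put $\bar G=t_0^{-1}\sum_tG(\lambda^t)$. Taking expectations and using (6.4) gives

$$E\bar G-Ev/\alpha\ge G^*-c_0-9\delta/\alpha .$$

Finally, $\bar G\le1$ and $1-\pi\le(v+2\delta)/\alpha$. The expected gain $E(\pi\bar G)$ is thus at least $G^*-c_0-11\delta/\alpha$. ∎

### 6.5. Proof of Theorem 5

Let $\iota(G)$ be the size of a largest independent set of a graph $G$, divided by its number of vertices $K$. We use two known results.

**Fact 1.** There are constants $d$ and $\iota_0<\iota_1$ such that, under the randomized ETH, for no $\beta<1$ can a bounded-error algorithm distinguish $\iota(G)\le\iota_0$ from $\iota(G)\ge\iota_1$ in time $\exp\{O(K^\beta)\}$ on graphs of maximum degree $d$.

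This follows from the sparsification lemma (Impagliazzo et al., 2001), the quasi-linear PCP theorem (Dinur, 2007), and the linear-size reductions of Papadimitriou and Yannakakis (1991).

**Fact 2** (Baldi and Rinott, 1989). Consider sums of $O(K)$ centered variables, each bounded by $O(K^{-1/2})$, with dependency graphs of bounded degree. If their variances tend to $\sigma^2>0$, the sums converge in law to $N(0,\sigma^2)$.

For $\sigma=0$ the same conclusion follows from Chebyshev's inequality.

We first encode a graph in a Gaussian field.

**Lemma 1.** Fix $p\in(0,1)$ and a total area $g_0>0$. For each graph $G$ on $K$ vertices of degree at most $d$, there is a Gaussian field on $2K$ pixels, each null with probability $p$, with the following property. A region with pixel fractions $y$ has centered false area $s\xi_y$, where $s=c_2g_0K^{-1/2}$ and

$$\sigma_G^2:=\max_y\operatorname{var}(\xi_y)=c_3+c_4\,\iota(G).$$

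The constants $c_2,c_3,c_4$ are positive and depend only on $p$ and $d$. Fact 2 applies to $\xi_y$.

*Proof.* Attach one new pendant vertex to each vertex of $G$. Let $(Y_i)$ be standard normal variables with correlation $-\rho$ along edges and zero elsewhere. For $0<\rho\le1/(2d+2)$ this matrix is positive definite. Give pixel $i$ the signal $Y_i-\Phi^{-1}(p)$, with $A=(-\infty,0]$.

The null indicators $Z_i$ have variance $v_0=p(1-p)$ and covariance $-\kappa_0<0$ along edges. The enlarged graph is a dependency graph for them. Take $\rho$ so small that $\kappa_0<v_0/4$. Choose a rational $\omega>1$ with $c_4=v_0-2\omega\kappa_0\in(0,2\kappa_0)$.

Give the original pixels weight $a_i=1$ and the pendant pixels weight $a_i=\omega$, and make areas proportional to weights. Then

$$\xi_y=K^{-1/2}\sum_ia_iy_i(Z_i-p),\qquad c_2=1/(1+\omega).$$

The variance is convex in $y$, so it is maximized at a binary vector. Adding a pendant pixel raises $K\operatorname{var}(\xi_y)$ by at least $\omega^2v_0-2\omega\kappa_0>0$. So a maximizer contains all pendant pixels. If it also contains a set $I$ of original vertices spanning $e(I)$ edges, then

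$$K\operatorname{var}(\xi_y)=K\omega^2v_0+c_4|I|-2\kappa_0e(I).$$

Since $c_4<2\kappa_0$, deleting an endpoint of a spanned edge increases this quantity. The maximum is therefore attained at a largest independent set, and $c_3=\omega^2v_0$. ∎

We show that an algorithm for either task determines $\sigma_G$ to any prescribed constant accuracy, with $m=\mathrm{poly}(K)$ and $\delta$ of order $K^{-1/2}$. Its running time would be $\exp\{O(K^{b/2})\}$, contrary to Fact 1. Here we may assume $b>0$.

In both constructions the data are uninformative, so the posterior equals the prior. Draws can be simulated with exponentially small error in polynomial time. Areas are left unnormalized, and $\zeta>0$ is a small constant. Terms written $o(1)$ are uniform in $G$ and $y$, by Fact 2 applied along subsequences.

(a) Choose a rational $\beta\in(\alpha,2\alpha)$ and put $z=\Phi^{-1}(\alpha/\beta)>0$. Define $p\in(\tau,1)$ and $\Lambda$ by

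$$\frac{1-p}{p-\tau}=\frac{1-\beta}{1-\tau}=\Lambda .$$

The domain has three independent parts:

* a pixel of area 1 that is never null;
* a *block* pixel of area $2\tau/(1-\tau)$ that is null with probability $\beta$;
* the field of Lemma 1 with $g_0=\tau/2$.

Let $a_*$ be the total area. Require $c_1\le1/a_*$, and put $\delta=\zeta s/a_*$.

Suppose a region takes areas $x_1,x_2,x_3$ from the three parts. When the block is null, its excess is $t+s\xi_y$, where

$$t=-\tau x_1+(1-\tau)x_2+(p-\tau)x_3 .$$

By the choice of $p$, its gain is

$$x_1+(1-\beta)x_2+(1-p)x_3=(1+\Lambda\tau)x_1+\Lambda t .$$

Safety requires $P(t+s\xi_y>0)\le\alpha/\beta$. By Fact 2 this forces $t\le s\{z\sigma_G+o(1)\}$. Every safe region therefore has gain at most

$$1+\Lambda\tau+\Lambda s\{z\sigma_G+o(1)\}. \tag{6.5}$$

Conversely, take $x_1=1$ and a variance-maximizing $y$. Choose $x_2$ so that $t=s(z\sigma_G-2\zeta)$. This is feasible for large $K$, because $(p-\tau)x_3\le\tau/2$ and $s\to0$.

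When the block is non-null, the FDP of this region is at most $\tau/2<\tau-\delta$. When the block is null, lowering the tolerance by $\delta$ raises the excess by at most $\zeta s$. The exceedance probability at tolerance $\tau-\delta$ is thus at most $\beta\Phi(z-\zeta/\sigma_G)+o(1)$. For large $K$ this is below $\alpha-4\delta$. The normalized area of the region is at least $c_0$.

So, with probability at least $2/3$, a $\delta$-optimal algorithm returns a region whose gain is at most (6.5) and at least

$$1+\Lambda\tau+\Lambda s(z\sigma_G-2\zeta)-2\zeta s .$$

That gain is computable, and it determines $\sigma_G$ to within $O(\zeta)$.

(b) Use the field of Lemma 1 with $p=\tau$ and $g_0=\zeta$. Add independent dust of area 1, made of $K^2$ pixels with null probability $\tau+s$. Put $\delta=\zeta s$.

A region containing dust of area $x$ has gain at most $(1-\tau)(x+\zeta)$. Its excess is $s\{x+\xi_y+o_P(1)\}$. If $x\ge\zeta$, its exceedance probability $e(R)$ is therefore at least $\Phi(x/\sigma_G)-o(1)$.

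The function $u/\Phi(u)$ increases for $u>0$, so $\Phi(x/\sigma_G)\ge x\,\Phi(1/\sigma_G)$. Every region, including those with $x<\zeta$, thus has gain at most

$$(1-\tau)\{e(R)/\Phi(1/\sigma_G)+2\zeta\}+o(1).$$

Averaging shows that every valid randomized procedure has expected gain at most

$$(1-\tau)\alpha/\Phi(1/\sigma_G)+2\zeta+o(1).$$

Conversely, take all the dust and a variance-maximizing $y$. At tolerance $\tau-\delta$, this region has exceedance probability at most $\Phi\{(1+2\zeta)/\sigma_G\}+o(1)$. Select it with probability $\alpha$ divided by that bound, and reject nothing otherwise. This is possible because $\alpha<1/2$. The resulting procedure is valid at tolerance $\tau-\delta$, and its expected gain is at least

$$(1-\tau)\alpha/\Phi(1/\sigma_G)-O(\zeta)-o(1).$$

The expected gain of an algorithm for (b) therefore determines $\sigma_G$ to within $O(\zeta+c_1)$. A constant number of runs estimates this expectation to constant accuracy. Choosing $\zeta$ and $c_1$ small completes the proof. ∎

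### 6.6. Proof of Theorem 6

(a) For linear $\psi$, the posterior error of $R$ is $\psi(1)\langle1_RT\rangle/\nu(R)$. A ranking region of the same area has no larger value of $\langle1_RT\rangle$. It thus has no larger error and no smaller gain.

For nonlinear $\psi$, choose $p\in(0,1)$ with $\psi(p)\ne p\psi(1)$, and let $\alpha$ be the midpoint of these two numbers. A single pixel with null probability $p$ has error $p\psi(1)$. Fine dust with the same null probability has error close to $\psi(p)$.

Build the domain from one part of each kind. Give the kind with larger error area $1-\zeta$ and null probability $p-\zeta$. Give the other kind area $\zeta$ and null probability $p$.

A ranking region either lies in the first part or contains it. In the second case its FDP is within $\zeta$ of the FDP of that part. For small $\zeta$ and fine enough dust, every ranking region of area at least $\zeta^2$ is therefore unsafe. The second part is safe and has gain $\zeta(1-p)$. Let $\zeta\to0$.

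(b) The loss is Lipschitz, in the $\ell_1$ norm, in the vector of pixel shares of a region. By a net argument and Hoeffding's inequality, $O(m\delta^{-2}\log\delta^{-1})$ draws give an empirical error $\hat e$ that is uniformly within $\delta$ of the posterior error, with probability at least $2/3$.

Maximize $\langle wx\rangle$ over pixel fractions $x\in[0,1]^m$, subject to

$$\langle x\rangle\ge c_0,\qquad \langle x\rangle\{\hat e(x)-\alpha+2\delta\}\le0 .$$

The function $\langle x\rangle\psi(\langle xZ\rangle/\langle x\rangle)$ is the perspective of a convex function, so this is a convex program. Every competitor in the definition of $V_\delta$ is feasible. The ellipsoid method solves the program in polynomial time, with error $\delta$ in the objective and $\delta c_0$ in the second constraint. The solution is $\alpha$-safe. If the program is infeasible, return the empty region.

(c) Since $\psi$ is not convex, there is a $C^3$ probability density $f$, compactly supported in $(0,1)$, with $\int\psi f''<0$. We may take $f$ piecewise polynomial with rational coefficients. The function $\bar\psi(u)=\int\psi(t+u)f(t)\,dt$ is $C^3$ near zero, with $\bar\psi(0)>0$ and $\bar\psi''(0)=-2\gamma<0$.

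We reduce from the NP-hard problem of deciding whether a graph on $K=2k$ vertices has a clique of size $k$. For $i\ne j$ let $\epsilon_{ij}$ be random signs, independent except that $\epsilon_{ij}=\epsilon_{ji}$ when $ij$ is an edge. Put $\xi_i=\sum_{j\ne i}\epsilon_{ij}$. The covariance matrix $C$ of $\xi$ is $(K-1)I$ plus the adjacency matrix.

Divide the domain into $K$ equal parts, each with $K^{30}$ equal pixels. Draw $t$ from $f$. Given $(t,\xi)$, let the pixels be independently null, with probability $t+K^{-6}\xi_i$ in part $i$. The gain of a region is then a fixed multiple of its area.

Consider a region of area at least $1/4$, and let $y_i$ be the share of its area that lies in part $i$. The Lipschitz property and a Taylor expansion give its posterior error as

$$\bar\psi(0)-\gamma K^{-12}\,y^{\mathsf T}Cy+O(K^{-15}). \tag{6.6}$$

The form $y^{\mathsf T}Cy$ is convex. Over probability vectors with all $y_i\le1/k$, it is therefore maximized by a uniform vector on $k$ vertices. The maximum is $Q_*=(K+k-2)/k\le3$ if there is a $k$-clique. Otherwise it is at most $Q_*-2/k^2$.

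If the area is at least $1/2-\zeta$, then $(1-2\zeta)y$ is bounded coordinatewise by such a probability vector. The entries of $C$ are nonnegative. Taking $\zeta=1/(20k^2)$, in the absence of a $k$-clique we obtain

$$y^{\mathsf T}Cy\le(1-2\zeta)^{-2}(Q_*-2/k^2)\le Q_*-1/k^2 .$$

Set $\delta=K^{-15}$ and, to precision $\delta$,

$$\alpha=\bar\psi(0)-\gamma K^{-12}\{Q_*-1/(2k^2)\}.$$

The margins in (6.6) are of order $K^{-14}$, which dominates all the error terms for large $K$. If there is a $k$-clique, its $k$ parts form a competitor of area $1/2$. A $\delta$-optimal algorithm then returns area at least $1/2-O(\delta)$. If there is none, every safe region has area below $1/2-\zeta$. An algorithm running in time $\mathrm{poly}(m,1/\delta)$ would thus decide the clique problem with bounded error in polynomial time. ∎
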